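# On the number of facets of the Cayley polytope of Stanley's triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a poset on $d$ elements, and let $f(P)$ be the number of vertical facets of the Cayley polytope of Stanley's triangulation of its order polytope. Qu and Lee listed these facets for a chain with two isolated elements, where there are $O(d\,2^d)$ of them. We show that the count becomes superexponential just beyond this case. If every element of $P$ is incomparable with at least three others, then $f(P)=a(P)^{\Theta(d)}$, where $a(P)$ is the number of antichains; three cannot be replaced by two. We also estimate the maximum $f_\ell(d)$ of $f(P)$ over the posets whose longest chain misses $\ell$ elements. For $\ell=3$ it is $((2/\mathrm e+o(1))\,d/\ln d)^d$, which is the $d$-th Bell number times $(2+o(1))^d$. For $4\le\ell\le\sqrt d$ it is $(\Theta(2^\ell d))^d$.

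## 1. Introduction

Let $P$ be a poset on a set $V$ of $d$ elements, with linear extensions $\sigma^0,\dots,\sigma^n$. The simplices
$$\Delta_k:=\{x\in[0,1]^V: x_{\sigma^k_1}\le\dots\le x_{\sigma^k_d}\}$$
form Stanley's triangulation of the order polytope of $P$ (see [12]). We count the facets of their Cayley polytope
$$\mathcal D:=\operatorname{conv}\Bigl(\bigcup_{k=0}^n\Delta_k\times\{\mathbf e_k\}\Bigr)\subset\mathbb R^{d+n},\qquad \mathbf e_0:=\mathbf 0 .$$
A facet is *vertical* if its inequality involves $x$, and $f(P)$ is the number of vertical facets. By the Cayley trick (see [6] and [9, Corollary 3.2]), $f(P)$ is also the number of facets of the Minkowski sum $M(P):=\Delta_0+\dots+\Delta_n$.

The polytope $\mathcal D$ is the convex hull of the disjunction that selects one cell in a piecewise-linear model (see [7]). It has an extended formulation of size $O(d(n+1))$ (see [1]), and $f(P)$ measures the cost of describing it without additional variables.

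Qu and Lee [9] proved that lifting the facets of the individual simplices gives all vertical facets exactly when $\ell(P)\le1$. Here $\ell(P)$ is the number of elements outside a longest chain. They bounded the coefficients of the other facets in terms of $\ell(P)$, and they classified the facets for a chain with two isolated elements. Write $f_\ell(d)$ for the maximum of $f(P)$ over posets with $d$ elements and $\ell(P)=\ell$. Their formulas [9, Corollaries 3.8 and 4.16] give
$$f_1(d)=3d,\qquad 2^d\le f_2(d)=O(d\,2^d). \tag{1.1}$$

At the other extreme, if $P$ is an antichain, then the normal fan of $M(P)$ is the fan of the resonance arrangement (see [4] and [10, Remark 3.7]). This arrangement has $2^{(1+o(1))d^2}$ chambers (see [5]). Its rays are the normals of hyperplanes spanned by zero-one vectors, for which the order $2^{\Theta(d^2)}$ is classical (cf. [8]). We know of no earlier estimates of $f(P)$ for general posets, or of $f_\ell(d)$ for fixed $\ell\ge3$. The related papers [10, 11] concern the coefficients and the arithmetic of arbitrary families of staircase simplices.

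*Contributions.* Let $a(P)$ be the number of antichains of $P$, including the empty one. There is an absolute constant $c>0$ such that
$$a(P)^{cd}\le f(P)\le a(P)^{2d}$$
whenever every element is incomparable with at least three others (Theorem 3.8). Every such poset thus has $d^{\Omega(d)}$ vertical facets, of which at most $d(d+1)$ come from lifting facets of simplices. One example is the disjoint union of a three-element chain and a long chain, whose triangulation has only $O(d^3)$ cells. By (1.1), the theorem fails with two in place of three. If $a(P)\ge d^{1000}$, then one in place of three suffices (Theorem 3.7).

For posets close to a chain we obtain finer estimates (Theorems 4.3 and 4.4):
$$f_3(d)=\Bigl(\bigl(\tfrac2{\mathrm e}+o(1)\bigr)\frac d{\ln d}\Bigr)^d,\qquad f_\ell(d)=\bigl(\Theta(2^\ell d)\bigr)^d\quad(4\le\ell\le\sqrt d).$$
So the count is linear for $\ell=1$, exponential for $\ell=2$, of Bell type for $\ell=3$, and factorial for each fixed $\ell\ge4$. These transitions are not visible in the largest coefficient, which is $\Theta(d^{\ell-1})$ throughout (see [9]).

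Castillo and Ferroni [3] constructed zero-one polytopes whose number of facets is almost factorial in the dimension. Our bounds are in terms of $d$, not of $\dim\mathcal D$, and do not bear on that extremal problem.

*Outline.* Section 2 recalls the facet criterion of [9] and derives a lower-bound principle that allows us to delete elements and add relations. Section 3 applies it to arbitrary posets. Section 4 treats $f_\ell(d)$ and ends with open problems.

*Notation.* For $\alpha\in\mathbb R^V$ and $I\subset V$, put $\alpha(I):=\sum_{i\in I}\alpha_i$. Inclusions need not be proper. Two elements are *neighbors* if they are incomparable. A *run* of a linear extension is a set of consecutive entries. Subsets carry the induced order, and $\oplus$ denotes the ordinal sum. We write $j+m$ for the disjoint union of chains with $j$ and $m$ elements, $A_3$ for the antichain on $\{1,2,3\}$, and $\mathsf N$ for the poset on $\{1,2,3,4\}$ with relations $1\prec3$, $1\prec4$, $2\prec4$.

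## 2. Preliminaries

### 2.1. Exposed and tied ideals

The prefixes of linear extensions, including $\varnothing$ and $V$, are the *ideals* of $P$. There are $a(P)$ of them. Note that $a(V_1\cup V_2)\le a(V_1)a(V_2)$ for disjoint subsets $V_1,V_2$.

Fix $\alpha\in\mathbb R^V$. A prefix of a linear extension is *minimal* if it minimizes $\alpha(\cdot)$ among the prefixes of that extension. An ideal is *exposed* if it is a minimal prefix of some linear extension. Two ideals are *tied* if they are minimal prefixes of the same linear extension. Put
$$L(\alpha):=\{y\in\mathbb R^V: y(I)=y(J)\text{ whenever }I,J\text{ are tied}\}.$$

**Lemma 2.1.**

(a) *A vector $\alpha\neq0$ is a facet normal of $M(P)$ if and only if $L(\alpha)=\mathbb R\alpha$.*

(b) *Every $\alpha$ is a nonnegative combination of facet normals of $M(P)$ that lie in $L(\alpha)$.*

(c) *The dual poset $P^*$ satisfies $f(P^*)=f(P)$, and $f(P)\le a(P)^{2d}$.*

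*Proof.* By [9, Lemma 2.5], the direction space of the face of $M(P)$ on which $\alpha$ is maximized is spanned by the indicator vectors of the sets $J\setminus I$, for tied ideals $I\subset J$. So $L(\alpha)$ is its orthogonal complement, which gives (a). The normal cone of this face contains $\alpha$, lies in $L(\alpha)$, and is generated by facet normals, which gives (b).

The polytope $M(P^*)$ is a translate of $-M(P)$. By (a), the line spanned by a facet normal is determined by $d-1$ pairs of ideals, so $f(P)\le2a(P)^{2d-2}\le a(P)^{2d}$. ∎

### 2.2. Minors and rigid vectors

A poset $Q$ is a *minor* of $P$ if it arises by deleting elements and adding relations. That is, its ground set is some $W\subset V$, and every relation of $P$ between elements of $W$ holds in $Q$. A facet normal of $M(Q)$, padded with zeros, need not be a facet normal of $M(P)$; see [9, Lemma 4.8] for a sufficient condition. We therefore use a different certificate.

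Let $\alpha\in\mathbb R^W$. A *valuation* is a real function $g$ on the exposed ideals of $Q$ such that

- $g(\varnothing)=0$ if $\varnothing$ is exposed;
- $g(I)=g(J)$ if $I,J$ are tied;
- $g(I)+g(J)=g(I\cap J)+g(I\cup J)$ if all four ideals are exposed (*modularity*).

We call $\alpha$ *rigid* on a family $\mathcal I$ of exposed ideals if $\alpha(\cdot)$ is not identically zero on $\mathcal I$ and every valuation agrees on $\mathcal I$ with a multiple of $\alpha(\cdot)$.

**Lemma 2.2.** *Let $Q$ be a minor of $P$, and let $\mathcal I$ be a family of ideals of $Q$. Let $\mathcal A$ be a set of vectors, each rigid on $\mathcal I$, such that the tuples $(\alpha(I))_{I\in\mathcal I}$, $\alpha\in\mathcal A$, are pairwise nonproportional. Then $f(P)\ge|\mathcal A|$.*

*Proof.* A *lift* of an ideal $I$ of $Q$ is an ideal of $P$ that meets $W$ in $I$. The ideal $\hat I$ of $P$ generated by $I$ is a lift. Let $\alpha\in\mathcal A$, and extend it by zeros to $\tilde\alpha\in\mathbb R^V$.

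Suppose that $I\subset J$ are minimal prefixes, possibly equal, of a linear extension $\rho$ of $Q$, and let $\tilde I\subset\tilde J$ be lifts. A linear extension of an induced subposet extends to the whole poset [9, Lemma 2.1]. So we can order each of $\tilde I$, $\tilde J\setminus\tilde I$ and $V\setminus\tilde J$ compatibly with both $P$ and $\rho$. The concatenation has the same set of prefix sums as $\rho$. Hence $\tilde I$ and $\tilde J$ are tied for $\tilde\alpha$.

Let $y\in L(\tilde\alpha)$. The intersection of two lifts of $I$ is a lift of $I$, so $y$ has the same value $g(I)$ on all lifts of an exposed ideal $I$. By the previous paragraph, $g$ agrees on tied ideals. It is modular because $\hat I\cap\hat J$ and $\hat I\cup\hat J$ are lifts of $I\cap J$ and $I\cup J$. Thus $g$ is a valuation, and there is a $\lambda$ with $y(\hat I)=\lambda\alpha(I)$ for all $I\in\mathcal I$.

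By Lemma 2.1(b) applied to $\tilde\alpha$, this holds with $\lambda>0$ for some facet normal $y$ of $M(P)$. Different members of $\mathcal A$ give nonproportional normals. ∎

## 3. Facets and antichains

We look for a minor with two parts. The first part fixes many numbers up to a common factor. In the second part, $\Omega(d)$ prefix sums choose among these numbers.

### 3.1. Sources

The *depth* of an ideal $I$ is $-\alpha(I)$; it is nonnegative if $I$ is exposed. We call $\alpha$ *grounded* if some linear extension has only nonnegative prefix sums, and *balanced* if moreover its entries sum to zero.

**Lemma 3.1.** *Let $Q=Q_1\oplus\dots\oplus Q_k$, and let $\alpha$ be balanced on $Q_1,\dots,Q_{k-1}$ and grounded on $Q_k$. Identify an ideal $I$ of $Q_i$ with the ideal $Q_1\cup\dots\cup Q_{i-1}\cup I$ of $Q$, which has the same depth. Then ideals that are exposed or tied in $Q_i$ remain so in $Q$, and exposed ideals of equal depth in different summands are tied. Every valuation of $Q$ restricts to a valuation of each $Q_i$.*

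*Proof.* In the one or two summands concerned, take linear extensions in which the given ideals are minimal. In the other summands, take linear extensions with nonnegative prefix sums. The given ideals are minimal in the concatenation. For the last statement, note that the empty ideals of the summands are tied. ∎

For real $\nu\ge2$, a poset is a *$\nu$-source* if some balanced vector is rigid on a family of at least $\nu$ ideals with distinct depths.

In the next lemma, the vector in (a) is one of the normals of [9, Theorem 4.12]. Part (b) is repeated doubling, in the spirit of [9, Theorem 4.19] and of the additive encodings in [11].

**Lemma 3.2.**

(a) *For $m\ge2$, the poset $2+m$ is an $m$-source.*

(b) *An ordinal sum of $k\ge2$ posets, each isomorphic to $A_3$ or $\mathsf N$, is a $k$-source.*

(c) *If $Q$ has at most $d$ elements and $\nu:=a(Q)^{1/27}/(4d^2)\ge2$, then some minor of $Q$ is a $\nu$-source.*

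*Proof.* (a) Let the chains be $u\prec v$ and $c_1\prec\dots\prec c_m$. Put $\alpha_u=1$, $\alpha_v=m-1$ and $\alpha_{c_i}=-1$. Let $I_i:=\{c_1,\dots,c_i\}$ and $I_i':=I_i\cup\{u\}$. For $1\le i\le m$, the linear extension
$$(c_1,\dots,c_{i-1},u,c_i,v,c_{i+1},\dots,c_m)$$
ties $I_{i-1}$ with $I'_i$. The case $i=1$ shows that $\alpha$ is balanced. For a valuation $g$, modularity applied to $I_i'$ and $I_{i+1}$ gives
$$g(I_{i-1})+g(I_{i+1})=2g(I_i)\qquad(1\le i\le m-2). \tag{3.1}$$
Because $g(I_0)=0$, the vector $\alpha$ is rigid on $I_0,\dots,I_{m-1}$.

(b) For $t>0$ we give a balanced vector with two exposed *inputs* of depth $t$ and an exposed *output* of depth $2t$.

On $A_3$ take $(-t,-t,2t)$, which is balanced by the extension $(3,1,2)$. The inputs $\{1\},\{2\}$ and the output $\{1,2\}$ are exposed by placing $3$ directly after them.

On $\mathsf N$ take $(-t,t,-t,t)$. The extension $(2,1,4,3)$ shows that it is balanced and ties $\{1,2\}$ with $\varnothing$. The inputs $\{1\},\{1,2,3\}$ and the output $\{1,3\}$ are exposed by $(1,2,4,3)$, $(2,1,3,4)$ and $(1,3,2,4)$, respectively.

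In both cases, modularity says that the value of a valuation at the output is the sum of its values at the inputs.

Number the summands $Q_1,\dots,Q_k$ in any order. Use $t=1$ on $Q_1$ and $t=2^{i-2}$ on $Q_i$ for $i\ge2$, and fix an input $I$ of $Q_1$. By Lemma 3.1, both inputs of $Q_2$ are tied with $I$, and for $i\ge3$ both inputs of $Q_i$ are tied with the output of $Q_{i-1}$. So the vector is rigid on $I$ and the outputs of $Q_2,\dots,Q_k$. Their depths are $1,2,4,\dots,2^{k-1}$.

(c) *Choice of the minor.* Let $T$ be the union of a maximal family of disjoint three-element antichains of $Q$, say $t$ of them. The other elements contain no three-element antichain, so they have at most $d^2$ antichains. Hence $a(T)\ge a(Q)/d^2$, and in particular $t\ge27$.

A chain in $T$ has at most $t$ elements, so repeated removal of the minimal elements splits $T$ into at most $t$ antichains. List them in this order, and cut each into triples and at most two further elements. This gives a linear extension of $T$ with $k\ge t/3$ disjoint runs isomorphic to $A_3$.

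As $|T|\le9k$, we can cut this extension into at most $27$ runs of length at most $k/2$. One of them, $S$, has $a(S)\ge a(Q)^{1/27}/d$. Some $v\in S$ lies in at least $a(S)/(2d)$ antichains of $S$. So the set $B$ of neighbors of $v$ in $S$ has $a(B)\ge2\nu$.

Put $r:=|B|$, so that $2\le r\le k/2$. At least $r$ of the triples avoid $S$. Our minor is the ordinal sum of $r$ such triples and $B\cup\{v\}$, in their order of appearance.

*Choice of the vector.* On the triples, use the vector of (b). Let $(b_1,\dots,b_r)$ be a linear extension of $B$, with prefixes $B_0,\dots,B_r$. Put
$$\alpha_{b_1}=-1,\qquad \alpha_{b_j}=-2^{j-2}\ \ (j\ge2),\qquad \alpha_v=2^{r-1}.$$
This is balanced, and every ideal of $B$ is exposed by placing $v$ directly after it.

Let $g$ be a valuation. The depth of $B_j$ is $2^{j-1}$ for $j\ge1$. By the proof of (b) and Lemma 3.1, there is a $\lambda$ such that $g-\lambda\alpha$ vanishes on $B_0,\dots,B_r$. If $b_j$ is the last element of a nonempty ideal $I$ of $B$, then $I\cup B_{j-1}=B_j$ and $I\cap B_{j-1}=I\setminus\{b_j\}$. By modularity and induction on $|I|$, the function $g-\lambda\alpha$ vanishes on all ideals of $B$.

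At most two subsets of $B$ have the same sum, so these ideals have at least $a(B)/2\ge\nu$ distinct depths. ∎

### 3.2. From sources to facets

**Lemma 3.3.** *Let $G$ be a $\nu$-source, and let $G\oplus R$ be a minor of $P$.*

(a) *If $R$ is an ordinal sum of posets $1+m_i$ with $1\le m_i\le s$ and $\sum_i m_i=p$, then $f(P)\ge(\nu/s)^p$.*

(b) *If $R$ has a linear extension in which $p$ elements each precede at least two of their neighbors, then $f(P)\ge\nu^{(p-1)/243}$.*

*Proof.* Fix the vector and the family $\mathcal I$ that make $G$ a source. Let $\Lambda$ be the set of depths in $\mathcal I$, and put $K:=\max\Lambda$.

Let $\mathcal J$ be a family of ideals of $R$. Suppose that a grounded vector on $R$ exposes all of them, with depths in $\Lambda$. By Lemma 3.1, each is tied with a member of $\mathcal I$, so the combined vector is rigid on $\mathcal I\cup\mathcal J$. The values on $\mathcal I$ are fixed. By Lemma 2.2, $f(P)$ is therefore at least the number of assignments of depths to $\mathcal J$ that arise in this way.

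(a) In a summand $1+m$, choose $t_1\le\dots\le t_m$ in $\Lambda$. Give the $j$-th prefix of the chain depth $t_j$, and give the isolated element the entry $t_m$. This vector is balanced, and each prefix of the chain is exposed by placing the isolated element directly after it. There are at least $\nu^m/m!\ge(\nu/s)^m$ choices. By Lemma 3.1, they can be made independently in the summands.

(b) Let the extension be $(x_1,\dots,x_q)$. Call an index $j\ge1$ *eligible* if $x_{j+1}$ has at least two later neighbors. In that case let $u<v$ be the positions of the first two, so $u\ge j+2$.

Color the indices $1,\dots,q$ independently and uniformly with the colors *free*, *high* and *zero*. An eligible $j$ is *good* if $j$ is free, $u-1$ and $v$ are high, and $u$ and $v-1$ are zero. These requirements are consistent, because $j<u-1<u\le v-1<v$. So $j$ is good with probability at least $3^{-5}$. Fix a coloring with at least $(p-1)/243$ good indices.

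Choose any $t_j\in\Lambda$ for each good $j$. Put $S_j:=K-t_j$ for good $j$, put $S_i:=K$ for high $i$, and put $S_i:=0$ for all other $i\in\{0,\dots,q\}$. The vector with entries $\alpha_{x_i}:=S_i-S_{i-1}$ is grounded.

Let $j$ be good, so that $\alpha_{x_u}=-K$ and $\alpha_{x_v}=K$. Move $x_u,x_v$, in this order, to directly after $x_j$. Each element that they pass equals $x_{j+1}$ or lies above it, and so is not below $x_u$ or $x_v$. Hence the result is a linear extension.

Its prefix $\{x_1,\dots,x_j,x_u\}$ has sum $-t_j$. Every other prefix has a sum of the form $S_i$ or $S_i+K$, which is nonnegative. So this ideal is exposed with depth $t_j$. Take $\mathcal J$ to consist of these ideals. ∎

The last construction handles the case in which the two parts of the minor would need the same pair of elements.

**Lemma 3.4.** *Let $k\ge2$ and $p\ge1$. Let $Q$ be generated by the chains $z_1\prec\dots\prec z_p\prec c_1\prec\dots\prec c_{2k}$ and $u\prec v\prec w$ and the relation $z_p\prec w$. If $Q$ or $Q^*$ is a minor of $P$, then $f(P)\ge k^{p-1}$.*

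*Proof.* By duality, assume that $Q$ is a minor. Choose $t_1,\dots,t_{p-1}\in\{0,\dots,k-1\}$, and put $Z_j:=\{z_1,\dots,z_j\}$. Define $\alpha$ by $\alpha(Z_j)=k-t_j$ for $1\le j<p$, by $\alpha(Z_p)=0$, and by
$$\alpha_{c_{2i-1}}=k,\quad\alpha_{c_{2i}}=-k-1,\quad\alpha_u=-k,\quad\alpha_v=k+1,\quad\alpha_w=2k.$$
The ideal $I_i:=Z_p\cup\{c_1,\dots,c_{2i}\}$ has depth $i$, and $I_i':=I_i\cup\{u,v\}$ has depth $i-1$. Every ideal containing $w$ has a positive sum.

For $1\le i\le k$, list $I_{i-1}$, then $c_{2i-1},u,v,c_{2i},w$, and then the rest. The least prefix sum is $-(i-1)$, so this extension ties $I_{i-1}$ with $I_i'$. For $i=1$ it also ties them with $\varnothing$. Thus (3.1) holds with $k$ in place of $m$, and $\alpha$ is rigid on $I_0,\dots,I_{k-1}$.

For $1\le j<p$, list $Z_j$, then $u,v$, then the rest of $I'_{t_j+1}$, then $w$ and the remaining elements. The least prefix sum is $-t_j$, so this extension ties $Z_j\cup\{u\}$ with $I'_{t_j+1}$.

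Hence $\alpha$ is rigid on the family formed by $I_0,\dots,I_{k-1}$ and the ideals $Z_j\cup\{u\}$. The latter have the arbitrary depths $t_j$, and Lemma 2.2 applies. ∎

### 3.3. Arbitrary posets

Fix a linear extension $\sigma$. A *star* is a run of at least two elements with a distinguished *center* that is incomparable with the other elements, its *leaves*. A star with $m$ leaves has $1+m$ as a minor.

**Lemma 3.5.** *If $p$ elements of a run $S$ have a neighbor in $S$, then $S$ contains disjoint stars with at least $p/4$ leaves in total.*

*Proof.* Suppose that $x\in S$ has a later neighbor in $S$, and let $u$ be the first one. The elements between $x$ and $u$ lie above $x$, so they are not below $u$. Thus the run from $x$ to $u$ is a star with center $u$. Earlier neighbors are treated dually. So the $p$ elements are covered by stars.

Take a minimal subcover and sort it by first position. The odd-numbered stars are pairwise disjoint, and so are the even-numbered ones. One of these two families covers at least $p/2$ elements, and at least half of the elements of a star are leaves. ∎

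**Lemma 3.6.** *Let $S$ be a run, and let $X\subset S$ be a nonempty chain, each element of which has at least $j$ neighbors outside $S$. There are $Y\subset X$ with $|Y|\ge|X|/(j+1)$ and distinct elements $u_1,\dots,u_j\notin S$, numbered in the order of $\sigma$, with the following properties. Each $u_i$ is incomparable with all of $Y$. No element after $S$, other than $u_1,\dots,u_j$, lies below any $u_i$.*

*Proof.* Classify the elements of $X$ by their number of neighbors after $S$, truncated at $j$. Let $Y$ be a largest class, let $h$ be its value, and let $x$ and $x'$ be its least and greatest elements. Choose the first $h$ neighbors of $x$ after $S$, and any $j-h$ neighbors of $x'$ before $S$. By transitivity, the chosen elements are incomparable with all of $Y$.

Suppose that $z$ comes after $S$ and lies below a chosen element $u$. Then $u$ comes after $z$, so $u$ is a neighbor of $x$, and hence so is $z$. Because $z$ precedes $u$, it was chosen too. ∎

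**Theorem 3.7.** *If every element of $P$ has a neighbor and $a(P)\ge d^{1000}$, then $f(P)\ge a(P)^{d/1000}$.*

*Proof.* Put $a:=a(P)$. By Lemma 3.5, $\sigma$ contains disjoint stars with at least $d/4$ leaves. Let $V_1$ be the shortest prefix with $a(V_1)\ge\sqrt a$, and let $V_2:=V\setminus V_1$. Adding an element at most doubles the number of antichains, so both parts have at least $\sqrt a/2$ antichains. By duality, we may assume that $V_2$ contains at least $d/8$ leaves.

At most one star meets both parts. If its center is in $V_1$, move the center to the front of $V_2$; this keeps $\sigma$ a linear extension. Now $V_2$ contains disjoint stars with at least $d/8$ leaves, and $a(V_1)\ge\sqrt a/4$.

By Lemma 3.2(c), $V_1$ has a minor that is a $\nu$-source with
$$\nu\ge a^{1/54}/(8d^2)\ge d\,a^{1/108}.$$
Lemma 3.3(a) with $s=d$ gives $f(P)\ge a^{d/864}$. ∎

**Theorem 3.8** (Facets and antichains). *There is an absolute constant $c>0$ with the following property. If every element of a poset $P$ on $d$ elements is incomparable with at least three others, then*
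$$a(P)^{cd}\le f(P)\le a(P)^{2d}.$$
*No such constant exists if three is replaced by two.*

*Proof.* The upper bound is Lemma 2.1(c). In a chain with two isolated elements, every element has at least two neighbors and $a(P)=4(d-1)$. So (1.1) gives the last statement.

For the lower bound, bounded values of $d$ are absorbed in $c$, because $f(P)\ge2$. By Theorem 3.7, it then suffices to prove $f(P)\ge d^{\Omega(d)}$ for large $d$.

Cut $\sigma$ into runs of length $s:=\lceil d^{1/4}\rceil$, one of which may be shorter, and call them *windows*. An element is *local* if it has a neighbor in its own window.

*Case 1: at least $d/2$ elements are local.* Apply Lemma 3.5 to each window. We get disjoint stars, each of length at most $s$, with at least $d/8$ leaves. By duality, assume that at least $d/16$ leaves lie in the second half of $\sigma$. The first half contains $k:=\lfloor\sqrt d/2\rfloor$ disjoint runs of length $k$.

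If each of these runs has $A_3$ or $\mathsf N$ as a minor, let $G$ be the ordinal sum of these minors. It is a $k$-source by Lemma 3.2(b).

Otherwise, let $S$ be one of the runs with neither minor. Its incomparability graph has no triangle. It also has no path on four vertices: such vertices would induce $\mathsf N$ or $2+2$, and $\mathsf N$ is a minor of $2+2$. So every component of this graph is a single vertex or a graph $K_{1,r}$. Deleting the center of each $K_{1,r}$ leaves a chain $X$ with $|X|\ge k/2$. Each element of $X$ has at most one neighbor in $S$, hence at least two outside $S$. Lemma 3.6 with $j=2$ gives $Y,u_1,u_2$. Let $G$ be the poset $2+|Y|$ on these elements. It is a $(k/6)$-source by Lemma 3.2(a).

In either situation, keep the stars that lie in the second half of $\sigma$ and are disjoint from $G$. They have at least $d/16-3s$ leaves, and none of their elements lies below an element of $G$ in $P$. So Lemma 3.3(a) applies and gives
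$$f(P)\ge\bigl(k/(6s)\bigr)^{d/16-3s}=d^{\Omega(d)}.$$

*Case 2: fewer than $d/2$ elements are local.* Every element has two neighbors on the same side of it in $\sigma$. By duality, assume that at least $d/4$ nonlocal elements have two later neighbors, and call these elements *forward*.

There are at most $2d/s$ windows. So some window $S$ contains at least $s/16$ of the first $\lceil d/8\rceil$ forward elements. These form a chain, and each has at least three neighbors outside $S$. Lemma 3.6 with $j=3$ gives $u_1,u_2,u_3$ and a chain $Y$ with $|Y|\ge s/64$. At least $d/10$ forward elements come after $S$.

Suppose first that at least $d/20$ of them also come after $u_2$. Let $R$ be the set of elements after both $S$ and $u_2$. Then $(2+|Y|)\oplus R$ is a minor of $P$, with $u_1,u_2$ as the two-element chain. The later neighbors of an element of $R$ lie in $R$. By Lemmas 3.2(a) and 3.3(b),
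$$f(P)\ge(s/64)^{(d/20-1)/243}=d^{\Omega(d)}.$$

Otherwise, let $Z$ be the set of elements other than $u_1$ that come after $S$ and before $u_2$. Then $|Z|\ge d/20-2$. No element of $Z$ lies below any $u_i$, and none lies above $u_2$ or $u_3$.

Put $k:=\lfloor s/128\rfloor$ and keep $2k$ elements of $Y$. Order them together with $Z$ as in $\sigma$. Impose $u_1\prec u_2\prec u_3$, and put $u_1$ below all of $Z$. The resulting poset contains all relations of $P$ on these elements, and it is the dual of the poset in Lemma 3.4. Hence $f(P)\ge k^{d/20-3}=d^{\Omega(d)}$. ∎

## 4. Posets close to a chain

Let $P^{(m,\ell)}$ consist of a chain $c_1\prec\dots\prec c_m$ and a set $E$ of $\ell$ isolated elements, so $d=m+\ell$. Adding relations removes summands from $M(P)$ and cannot create facet normals [9, Lemma 2.6]. Hence $f_\ell(d)=f(P^{(d-\ell,\ell)})$. We write $C_i:=\{c_1,\dots,c_i\}$ for $0\le i\le m$.

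In the constructions we choose numbers $x_0,\dots,x_m$ and put $\alpha_{c_i}:=x_i-x_{i-1}$. The *level* of an ideal $C_i\cup A$, with $A\subset E$, is $x_i+\alpha(A)$. It differs from the sum of $\alpha$ on that ideal by the constant $x_0$. To obtain ties, we place the unused negative elements before a zero-sum run and the unused positive ones after it, as in the proof of [10, Theorem 3.1].

### 4.1. A chain and three elements: a construction

**Proposition 4.1.** *For every integer $k$ with $1\le k\le d-4$, we have $f_3(d)\ge(2k)^{d-k-4}$.*

*Proof.* Let $E=\{u,v,w\}$, with $\alpha_u=2k$, $\alpha_v=k$ and $\alpha_w=1-2k$. Put $x_0:=2k$, and $x_{m-j}:=j$ for $0\le j\le k$. Choose $x_1,\dots,x_{m-k-1}$ arbitrarily in $\{k,\dots,3k-1\}$. This gives $(2k)^{d-k-4}$ pairwise nonproportional vectors $\alpha$. We show that each is a facet normal.

Every ideal containing $E$ has level at least $k+1$. Let $y\in L(\alpha)$, and put $Y_i:=y(C_i)$ and $\lambda:=y_u+y_w$.

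For $1\le j\le k$, list $C_{m-j}$, then $u,c_{m-j+1},w,v$, and then the rest. The least level is $j$, and it is attained at $C_{m-j}$ and at $C_{m-j+1}\cup\{u,w\}$. Hence $Y_{m-j}=Y_m+\lambda j$ for $0\le j\le k$.

Now let $0\le p\le m-k$, and write $x_p=j+\alpha_z$ with $0\le j\le k$ and $z\in\{u,v\}$. List $C_p$, then $w,z$, then $c_{p+1},\dots,c_{m-j}$, then the remaining isolated element and the rest of the chain. The least level is $x_p+\alpha_w\le k$, and it is attained at $C_p\cup\{w\}$ and at $C_{m-j}\cup\{w,z\}$. Hence
$$Y_p=Y_m+\lambda j+y_z. \tag{4.1}$$

For $p=m-k$, equation (4.1) gives $y_v=\lambda k$. For $p=0$, the two representations $2k=0+\alpha_u=k+\alpha_v$ give $y_u=2\lambda k$. So $y=\lambda\alpha$ on $E$, and then $Y_i=Y_m+\lambda x_i$ for all $i$. Therefore $y=\lambda\alpha$, and Lemma 2.1(a) applies. ∎

### 4.2. A chain and three elements: the matching upper bound

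The construction spends $k$ coordinates on a decreasing sequence, and in return each remaining coordinate has $2k$ choices. We now show that this trade is asymptotically optimal.

Let $\alpha$ be a vector on $P^{(m,3)}$, and put $\Sigma_i:=\alpha(C_i)$. For $r<s$, call $(r,s)$ an *arc with label* $A\subset E$ if there are tied ideals $C_r\cup A_1\subset C_s\cup A_2$ with $A_1\subset A_2\subset E$ and $A=A_2\setminus A_1$. In that case $\Sigma_r-\Sigma_s=\alpha(A)$.

**Lemma 4.2.** *Let $(r,s)$ be an arc with label $A$.*

(a) *If $\alpha\ge0$ on $E\setminus A$, then $\Sigma_i\ge\Sigma_r$ for $i<r$.*

(b) *If $\alpha\le0$ on $E\setminus A$, then $\Sigma_i\ge\Sigma_s$ for $i>s$.*

(c) *If $\alpha\ge0$ on $A$, then $\Sigma_i\ge\Sigma_s$ for $r\le i\le s$.*

(d) *If $\alpha\le0$ on $A$, then $\Sigma_i\ge\Sigma_r$ for $r\le i\le s$.*

*Proof.* The linear extension that ties the two ideals has a prefix $C_i\cup A'$ with $A'\subset E$. We have $A'\subset A_1$ if $i<r$, and $A'\supset A_2$ if $i>s$. For $r\le i\le s$ we can choose the prefix so that $A_1\subset A'\subset A_2$. All four statements now follow from
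$$\Sigma_i+\alpha(A')\ge\Sigma_r+\alpha(A_1)=\Sigma_s+\alpha(A_2).\qquad∎$$

**Theorem 4.3.** *As $d\to\infty$,*
$$f_3(d)=\Bigl(\bigl(\tfrac2{\mathrm e}+o(1)\bigr)\frac d{\ln d}\Bigr)^d.$$

The $d$-th Bell number is $((1+o(1))\,d/(\mathrm e\ln d))^d$ (see [2, Chapter 6]), so $f_3(d)$ is this number times $(2+o(1))^d$.

*Proof.* For the lower bound, take $k=\lfloor d/\ln d\rfloor$ in Proposition 4.1 and note that $(2k)^{-k-4}=\mathrm e^{-d+o(d)}$. For the upper bound, we count the primitive integer facet normals $\alpha$ of $M(P^{(m,3)})$.

*Step 1: reductions.* Suppose that the graph of arcs on $\{0,\dots,m\}$ has a component $U$ that does not contain $0$. Define $y$ by $y=0$ on $E$, $y(C_i)=1$ for $i\in U$, and $y(C_i)=0$ otherwise. Then $y\in L(\alpha)$, so $\alpha=\pm y$. This accounts for at most $2^{m+1}$ normals. From now on, we assume that the graph of arcs is connected.

The poset is self-dual. So, at the cost of a factor $2$, we may assume that $\alpha$ has at most one negative entry on $E$. By [9, Theorem 4.6], all entries have absolute value at most $(d-1)(d-2)$. So, at the cost of a factor $d^{O(1)}$, we may fix $\alpha$ on $E$. Write $E=\{u,v,w\}$ with $\alpha_u,\alpha_v\ge0$. It remains to count the sequences $\Sigma_0,\dots,\Sigma_m$. We call $\Sigma_i$ the *value* of the index $i$.

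*Step 2: three kinds of indices.* Cut $\{0,\dots,m\}$ into windows of $b:=\lceil d^{1/4}\rceil$ consecutive indices, the last of which may be shorter. An index is *left-low* if no earlier index in its window has a smaller value, and *right-low* if no later index in its window has a smaller value. It is *low* in either case.

An index that is not low is *short* if it lies on an arc inside its window, and *free* otherwise. By connectivity, a free index lies on an arc that leaves its window.

For an index $p$, let
$$U_p^-:=\Bigl\{\min_{0\le i\le r}\Sigma_i:\ r\text{ in an earlier window}\Bigr\},\qquad U_p^+:=\Bigl\{\min_{p\le i\le s}\Sigma_i:\ s\text{ in a later window}\Bigr\}.$$
Each range of minimization is a union of initial or final segments of windows, so each minimum is attained at a low index. Hence these sets are determined by the positions and values of the low indices.

Put $k:=\max_p(|U_p^-|+|U_p^+|)$, and fix a maximizing $p$. For each element of $U_p^-$ and each element of $U_p^+$, *mark* one low index that attains the corresponding minimum. There are $k$ marked indices. Read from left to right, their values form two consecutive strictly decreasing sequences.

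*Step 3: a free index has at most $2k+2$ possible values, given the low indices and their values.* If $\alpha_w\ge0$, then by Lemma 4.2(a,c) both ends of an arc between different windows are low, and there are no free indices. So let $\alpha_w<0$, and let $p$ be free.

Suppose that $(p,s)$ is an arc with label $A$. Because $p$ is not low, Lemma 4.2(a) excludes $w\in A$, and (d) excludes $A=\varnothing$. By (c), $\Sigma_s\in U_p^+$. If $A=\{u,v\}$, then $\Sigma_s=\min U_p^+$ by (b). Therefore
$$\Sigma_p\in(U_p^++\alpha_u)\ \cup\ (U_p^++\alpha_v)\ \cup\ \{\min U_p^++\alpha_u+\alpha_v\}.$$

Suppose that $(r,p)$ is an arc with label $A$. Because $p$ is not low, (c) forces $w\in A$, and (b) excludes $A=E$. By (a), $\Sigma_r\in U_p^-$. If $A=\{w\}$, then $\Sigma_r=\min U_p^-$ by (d). Therefore
$$\Sigma_p\in(U_p^--\alpha_u-\alpha_w)\ \cup\ (U_p^--\alpha_v-\alpha_w)\ \cup\ \{\min U_p^--\alpha_w\}.$$

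This proves the claim. It also shows that the value of a free index is the value of a low index plus one of six fixed numbers.

*Step 4: encoding.* Consider the graph on the low and short indices formed by the arcs inside windows. A component without a low index has at least two vertices; choose one of them as a *root*. Thus at most half of the short indices are roots. Give every other short index a *parent*: an adjacent index that is closer to the set of low indices and roots.

Fix $k$ and the marked positions. Fix also the type of every unmarked index: left-low, low but not left-low, root, other short, or free. Let $h$ be the number of unmarked indices that are not free. We specify the sequence in five stages.

1. *The set $X$ of all values.* By Step 3, $|X|\le7(k+h)$. The set $X$ contains $0$ and is connected under the steps $\pm\alpha(A)$, $A\subset E$. There are at most $15$ such steps, including $0$. Traversing a spanning tree shows that $X$ is the range of a walk from $0$ with $14(k+h)$ steps. So there are at most $15^{14(k+h)}$ choices. Also $|X|\le d$.

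2. *The marked values.* They are determined by two subsets of $X$ of total size $k$. This gives at most $\binom{2d}k$ choices.

3. *The other low values.* In each window they form two monotone sequences in $X$, one for each of the two types. For one such sequence of length $t$, the number of choices is at most
$$\binom{d+t-1}{t}\le\frac{(2d)^t}{t!}\le(2d^{7/8})^t\exp(d^{1/8}).$$
There are $O(d^{3/4})$ sequences, so the exponential factors multiply to $\mathrm e^{o(d)}$.

4. *The short values.* A root has at most $d$ choices. Any other short value is determined by the position of the parent and the label of the arc, which gives at most $8b$ choices. Altogether this is a factor of at most $8b\sqrt d\le16d^{3/4}$ per short index.

5. *The free values.* Each has at most $2k+2$ choices.

Now sum over the marked positions, and over the types by the multinomial theorem. For an absolute constant $C$, the number of sequences with a given $k$ is at most $\mathrm e^{o(d)}\Phi(k)$, where
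$$\Phi(k):=C^k\binom dk\binom{2d}k\bigl(2k+Cd^{7/8}\bigr)^{d-k}.$$

*Step 5: optimization.* For $k\ge1$, the product of the first three factors of $\Phi(k)$ is $(O(d/k))^{2k}$. If $k\le d/\ln^2d$, it follows that $\Phi(k)\le\mathrm e^{o(d)}(3d/\ln^2d)^d$, which is negligible.

If $k>d/\ln^2d$, then $2k+Cd^{7/8}=(2+o(1))k$ and $d/k<\ln^2d$. Hence, uniformly in $k$,
$$\Phi(k)\le\mathrm e^{o(d)}(2k)^d\,\mathrm e^{-\theta k},\qquad\theta=(1-o(1))\ln d.$$
The function $k^d\mathrm e^{-\theta k}$ is largest at $k=d/\theta$. So $\Phi(k)\le\mathrm e^{o(d)}(2d/(\mathrm e\theta))^d$. Summing over $0\le k\le d$ completes the proof. ∎

### 4.3. A chain and at least four elements

With two positive and two negative isolated elements, a label can avoid all four hypotheses of Lemma 4.2. The chain values can then be permuted freely, and the factor $\ln d$ disappears.

**Theorem 4.4.** *Let $\ell\ge4$ and $q:=d-2\ell+3\ge0$. Then*
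$$q!\,2^{(\ell-4)q}\le f_\ell(d)\le2\,(\mathrm e\,2^\ell d)^d.$$
*In particular, $f_\ell(d)=(\Theta(2^\ell d))^d$ for $4\le\ell\le\sqrt d$, with absolute implied constants.*

*Proof.* There are at most $2^\ell d^2$ differences of nested ideals. By Lemma 2.1(a),
$$f_\ell(d)\le2\binom{2^\ell d^2}{d-1}\le2(\mathrm e\,2^\ell d)^d.$$

*The vectors.* Put $h:=\ell-4$, so that $m=h+1+q$. Let $x_0,\dots,x_{h+1}$ be $2^h,\dots,2,1,0$. Choose integers $2^h=\xi_0<\xi_1<\dots<\xi_q$ with consecutive differences at most $2^h$, and let $x_{h+2},\dots,x_m$ be any permutation of $\xi_1,\dots,\xi_q$. There are $q!\,2^{hq}$ choices. Their chain parts $(\alpha_{c_i})_i$ are distinct and all have $\alpha_{c_{h+1}}=-1$, so they are pairwise nonproportional.

Let $E=\{u_0,u_1,v_0,v_1,w_0,\dots,w_{h-1}\}$ and $K:=\max_ix_i$. Put
$$\alpha_{u_0}=-\alpha_{v_0}=K,\qquad\alpha_{u_1}=-\alpha_{v_1}=K+2^h,\qquad\alpha_{w_j}=2^j.$$
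Call $A\subset E$ *admissible* if it contains exactly one of $u_0,u_1$ and exactly one of $v_0,v_1$. Every integer in $[-2^h,2^h]$ equals $\alpha(A)$ for some admissible $A$.

*The ties.* Let $r\le s$, and let $A$ be admissible with $\alpha(A)=x_r-x_s$. List, in this order:

1. $C_r$, followed by the negative element of $E\setminus A$;
2. the positive elements of $A$, then $c_{r+1},\dots,c_s$, then the negative element of $A$;
3. the positive elements of $E\setminus A$, then the rest of the chain.

The first two stages end at the same level, which is at most $0$. All $x_i$ lie in $[0,K]$, and each of the last two stages begins by raising the level by at least $K$. So these two prefixes are minimal. For $y\in L(\alpha)$ and $Y_i:=y(C_i)$, we obtain
$$Y_r-Y_s=y(A). \tag{4.2}$$

*The chain part is determined.* Taking $r=s$ in (4.2) gives $y_{u_0}=-y_{v_0}$ and $y_{u_1}=-y_{v_1}$. Put $\eta_j:=y_{w_j}$ for $j<h$, and $\eta_h:=y_{u_1}+y_{v_0}$. Because $x_{h-j}=2^j$ and $x_{h+1}=0$, equation (4.2) gives
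$$Y_{h-j}-Y_{h+1}=\eta_j\quad(0\le j\le h),\qquad Y_{h-j}-Y_{h-j+1}=\eta_{j-1}\quad(1\le j\le h).$$
Thus $\eta_j=2^j\eta_0$, and $y(A)=\eta_0\,\alpha(A)$ for every admissible $A$.

It follows that $Y_r-Y_s=\eta_0(x_r-x_s)$ whenever $|x_r-x_s|\le2^h$. These pairs connect all indices, so $y=\eta_0\alpha$ on the chain. By Lemma 2.1(b), some facet normal has a chain part that is a positive multiple of that of $\alpha$. This proves the lower bound.

Finally, $q!\,2^{hq}\ge d!\,2^{hd}/(2^hd)^{2\ell}$, and the denominator is $2^{O(d)}$ when $\ell\le\sqrt d$. ∎

**Remark 4.5** (Open problems). For fixed $\ell\ge4$, Theorem 4.4 places all limit points of $f_\ell(d)^{1/d}/d$ between $2^{\ell-4}/\mathrm e$ and $\mathrm e\,2^\ell$. We have not shown that the limit exists. We have not optimized the constants in Theorems 3.7 and 3.8. In particular, we do not know whether the hypothesis $a(P)\ge d^{1000}$ in Theorem 3.7 can be weakened to $a(P)\ge d^{1+\varepsilon}$, with an exponent in the conclusion that depends on $\varepsilon$.
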